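# Dimension-Free Error Bound Exponents for Quadratic Complementarity Problems with P-Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract** For general quadratic complementarity problems in $n$ variables, the exponent of an error bound via the natural residual must decay exponentially in $n$. This article proves that the dimension drops out when the quadratic mapping is a $P$-mapping on the nonnegative orthant: at a solution with $k$ degenerate indices, a local error bound holds with exponent $2^{-k^2}$. No exponent larger than $2^{-k}$ is valid for this class, and $2^{-k}$ is valid if the Jacobian also has nonpositive off-diagonal entries. For a $P_0$-mapping on the orthant, an isolated solution has a local Lipschitz error bound if it is strictly complementary, or if the $P_0$ property extends to a neighborhood of it. At the other isolated solutions, we obtain an exponent that depends only on $k$ and on the multiplicity of a zero eigenvalue. None of these bounds extends to cubic mappings.

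**Keywords** error bound, quadratic complementarity problem, $P$-mapping, $P_0$-mapping, Puiseux series

**Mathematics Subject Classification** 90C33; 90C31; 14P10

## 1 Introduction

Let $\mathcal A\in\mathbb R^{n\times n\times n}$, $B\in\mathbb R^{n\times n}$, $c\in\mathbb R^n$, and
$$F(x)=(f_1(x),\dots,f_n(x))^{\mathsf T}:=\mathcal Ax^2+Bx+c.$$
The quadratic complementarity problem (QCP) asks for a point of
$$S:=\{x: x\ge0,\ F(x)\ge0,\ x^{\mathsf T}F(x)=0\}.$$
It is the simplest nonlinear extension of the linear complementarity problem (LCP) [1,2], and it models three-person games [3,4]. The set $S$ is the zero set of the natural residual $r(x):=\|\min\{x,F(x)\}\|$. A *local error bound with exponent $\theta$* at $\bar x\in S$ is an inequality
$$\operatorname{dist}(x,S)\le\kappa\, r(x)^\theta\quad\text{for all }x\in\mathbb R^n\text{ near }\bar x,\tag{1}$$
with some $\kappa>0$. It is called *Lipschitz* if $\theta=1$.

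For LCPs, (1) always holds with $\theta=1$ [5]. For QCPs with an $R_0$ tensor, Hu, Wang and Huang [6] derived from [7] the exponent
$$\max\Big\{\frac1{3\cdot6^{5n-1}},\ \frac1{2\cdot9^{3n-1}}\Big\}.$$
Explicit exponents are also known for general polynomial complementarity problems [8] and semialgebraic systems [9,10]. All are exponentially small in $n$, and this is unavoidable without further structure. Accordingly, [6] asks at which solutions of a QCP a local Lipschitz error bound holds, and which structured QCPs have constant exponents.

We study these questions for $P$- and $P_0$-mappings [11], the two classes on which much of the uniqueness and algorithmic theory of complementarity problems rests. The usual error bounds for $P$-mappings assume a quantitative form of the $P$ property, such as the uniform $P$ property; see [2,12], and [13] for polynomial problems. Dimension-free exponents are also known for convex quadratic systems [14], and for one quadratic equation on a polyhedron [15]. We assume neither a modulus nor convexity.

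For $\bar x\in S$, put
$$\alpha:=\{i:\bar x_i>0\},\qquad \beta:=\{i:\bar x_i=f_i(\bar x)=0\},\qquad \gamma:=\{i:f_i(\bar x)>0\}.$$
Let $k:=|\beta|$ be the number of degenerate indices. Let $\nu$ be the algebraic multiplicity of $0$ as an eigenvalue of $F'(\bar x)_{\alpha\alpha}$. Our error bounds are as follows.

| Assumption on $F$ | Assumption on $\bar x\in S$ | Exponent in (1) |
|---|---|---|
| $P$ on $\mathbb R^n_+$ | none | $2^{-k^2}$ |
| $P$ on $\mathbb R^n_+$, with $\partial_jf_i\le0$ there for $j\ne i$ | none | $2^{-k}$ (optimal) |
| $P_0$ on $\mathbb R^n_+$ | isolated | $4^{-k(k+\nu)}$, hence $1$ if $k=0$ |
| $P_0$ on a neighborhood of $\bar x$ in $\mathbb R^n$ | isolated | $1$ |

For instance, a QCP with a $P$-mapping and one degenerate index has exponent $1/2$ in every dimension. To our knowledge, no exponent independent of $n$ was known for quadratic $P$-mappings with degenerate indices.

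The main idea is that, for a quadratic mapping, the $P_0$ property also restricts *complex* solutions. A perturbed solution is a Puiseux series in the size of the perturbation. If the denominator of this series is large, one of its conjugate branches violates that restriction. This bounds the denominator by $4^k$. A comparison argument then passes from perturbations along lines to arbitrary approximate solutions.

Three ingredients are classical. The midpoint identity (2) below underlies the usual proof of Wang's theorem that the Jacobian conjecture holds in degree two [16]. Lemma 2.1 belongs to the degree theory of $P_0$ problems [17,18]. The choice of signs in our comparison is modeled on the proof by Aganagić and Cottle [19] that a $P_0$-matrix in the class $Q$ is an $R_0$-matrix.

Section 2 reduces the problem to a local form. Section 3 bounds the Puiseux denominators. Section 4 proves the error bounds, derives global and algorithmic consequences, and gives examples. Section 5 records what remains open.

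## 2 Preliminaries

We use the maximum norm. The letter $C$ denotes positive constants that may depend on the problem.

A mapping $F$ is a *$P_0$-mapping* on $\Omega$ if, for all distinct $x,y\in\Omega$, there is an $i$ with
$$x_i\ne y_i\quad\text{and}\quad (x_i-y_i)(f_i(x)-f_i(y))\ge0.$$
It is a *$P$-mapping* if the inequality can always be made strict. A complementarity problem with a $P$-mapping on $\mathbb R^n_+$ has at most one solution. A matrix defines a linear $P_0$-mapping if and only if all its principal minors are nonnegative. It is then called a $P_0$-matrix, and it becomes nonsingular when any positive multiple of the identity is added [1].

Every real quadratic mapping $G$, with Jacobian $J$, satisfies
$$G(x)-G(y)=J\Big(\frac{x+y}2\Big)(x-y),\qquad \operatorname{Im}G(m+\mathrm iv)=J(m)v\tag{2}$$
for all real $x,y,m,v$.

The following assumption covers all cases in the table.

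**Assumption $A_K$.** The point $\bar x$ is isolated in $S$, $K$ is a subset of $\beta$, and for some $\rho>0$ the mapping $F$ is $P_0$ on
$$\{x:\|x-\bar x\|<\rho,\ x_{K\cup\gamma}\ge0\}.$$

At an isolated solution, we may take $K=\beta$ if $F$ is $P_0$ on $\mathbb R^n_+$. We may take $K=\emptyset$ if $F$ is $P_0$ on a neighborhood of $\bar x$.

For $z\in\mathbb R^{\alpha\cup\beta}$, extended by zeros on $\gamma$, define $G(z):=F_{\alpha\cup\beta}(\bar x+z)$. Write $g_i$ for its components and $J$ for its Jacobian. Then $G(0)=0$. Put
$$R_i(z):=g_i(z)\quad(i\in\alpha),\qquad R_i(z):=\min\{z_i,g_i(z)\}\quad(i\in\beta).$$
Near $\bar x$, the solutions are exactly the points $\bar x+z$ with $R(z)=0$. The same description applies to every sufficiently small uniform perturbation of $F$.

If $x$ is near $\bar x$ and $z=(x-\bar x)_{\alpha\cup\beta}$, then $\|x_\gamma\|\le r(x)$, and hence $\|R(z)\|\le Cr(x)$. To prove (1) with $0<\theta\le1$, it therefore suffices to prove
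$$\|z\|\le C\|R(z)\|^\theta\quad\text{for }z\text{ near }0.\tag{3}$$

Under $A_K$, the matrix $J(z)$ is $P_0$ at every point of
$$\Omega_K:=\{z:\|z\|<\rho,\ z_K\ge0\}.$$
At interior points this follows from the first identity in (2). It extends to the other points by continuity of the minors.

**Lemma 2.1**

(i) *Assume $A_K$, and let $d>0$ be sufficiently small. If $H$ is continuous on $\{\|z\|\le d\}$ and $\|H(z)-R(z)\|<\|R(z)\|$ whenever $\|z\|=d$, then $H$ has a zero with $\|z\|<d$.*

(ii) *If $F$ is $P_0$ on $\mathbb R^n_+$ and $\bar x$ is an isolated solution, then $S=\{\bar x\}$.*

*Proof* Take $d<\rho$ so that $0$ is the only zero of $R$ in the closed ball. Define $R^t$ as $R$, with $G(z)$ replaced by $(1-t)G(z)+tz$. A zero $z$ of $R^t$ satisfies $z_\beta\ge0$ and
$$(1-t)z_ig_i(z)+tz_i^2=0\quad\text{for all }i.$$
For $0<t\le1$ and $\|z\|\le d$, the $P_0$ property applied to $z$ and $0$ forces $z=0$. Since $R^1$ is the identity, $R$ has degree one on the ball. So does $H$, which proves (i).

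Suppose that $x^*\ne\bar x$ is another solution. For $\varepsilon>0$, the mapping $F(x)+\varepsilon(x-x^*)$ is $P$ on $\mathbb R^n_+$, and $x^*$ solves its complementarity problem. For small $\varepsilon$, part (i) gives a second solution near $\bar x$. This contradiction proves (ii). ∎

Next we eliminate the regular variables. Assume $A_K$, and choose a largest set $E\subseteq\alpha$ such that $J(0)_{EE}$ is nonsingular, allowing $E=\emptyset$. The coefficients of $\det(t\,\mathrm{Id}+J(0)_{\alpha\alpha})$ are sums of nonnegative principal minors. Hence $|E|=|\alpha|-\nu$. Put
$$M:=(\alpha\cup\beta)\setminus E,\qquad |M|=k+\nu.$$

By the inverse function theorem, $(u,w)=(z_M,G_E(z))$ are smooth coordinates near $0$. Write $G_M(z)=\varphi(u,w)$ in these coordinates. Then $\varphi(0,0)=0$, and for some $\Lambda\ge1$,
$$\|\varphi(u,w)-\varphi(u',w')\|\le\Lambda(\|u-u'\|+\|w-w'\|)\tag{4}$$
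near the origin.

**Lemma 2.2** *Assume $A_K$. Let $u,u',w$ be small, with $u\ne u'$ and $u_\beta,u'_\beta\ge0$. Then there is an $i\in M$ with*
$$u_i\ne u_i'\quad\text{and}\quad(u_i-u_i')\big(\varphi_i(u,w)-\varphi_i(u',w)\big)\ge0.$$

*Proof* Let $m\in\Omega_K$ be the midpoint of the points with coordinates $(u,w)$ and $(u',w)$. By (2),
$$\varphi(u,w)-\varphi(u',w)=\Sigma\,(u-u'),\tag{5}$$
where $\Sigma$ is the Schur complement of $J(m)_{EE}$ in $J(m)$. Its principal minors are principal minors of $J(m)$ divided by $\det J(m)_{EE}>0$. Thus $\Sigma$ is a $P_0$-matrix. ∎

We also use three standard facts of semialgebraic geometry [20].

- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic function of one variable $\sigma$ has constant sign for small $\sigma>0$.
- If such a function is bounded, then for small $\sigma>0$ it is a convergent power series in $\sigma^{1/N}$, for some positive integer $N$.

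## 3 Perturbation Bound via Conjugate Branches

Assumption $A_K$ is in force until Theorem 3.1. For nonempty $I\subseteq\alpha\cup\beta$, define
$$G^I:\mathbb C^I\to\mathbb C^I,\qquad G^I(z_I):=G_I(z_I,0).$$
Its Jacobian $J^I$ is a $P_0$-matrix on the open convex set
$$U_I:=\{m\in\mathbb R^I:\|m\|<\rho,\ m_{I\cap K}>0\}.$$

**Lemma 3.1** *Let $w\in\mathbb R^I$ be a regular value of the complex mapping $G^I$. Then $G^I(z)=w$ has at most one solution with $\operatorname{Re}z\in U_I$, and such a solution is real.*

*Proof* Let $z$ be such a solution. By the implicit function theorem, for small $\varepsilon>0$ there are points $z_\varepsilon\to z$ with
$$G^I(z_\varepsilon)+\varepsilon z_\varepsilon=w.$$
Taking imaginary parts and using (2) gives
$$\big(J^I(\operatorname{Re}z_\varepsilon)+\varepsilon\,\mathrm{Id}\big)\operatorname{Im}z_\varepsilon=0.$$
The matrix is nonsingular, because $\operatorname{Re}z_\varepsilon\in U_I$. Hence $z_\varepsilon$ and $z$ are real.

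If $z'$ is also such a solution, construct $z'_\varepsilon$ in the same way. By (2),
$$\Big(J^I\Big(\frac{z_\varepsilon+z'_\varepsilon}2\Big)+\varepsilon\,\mathrm{Id}\Big)(z_\varepsilon-z'_\varepsilon)=0.$$
Thus $z_\varepsilon=z'_\varepsilon$, and so $z=z'$. ∎

By the algebraic form of Sard's theorem, the critical values of $G^I$ lie in the zero set of a nonzero polynomial $\Delta_I$. Call a real vector $q$ *generic* if, for every nonempty $I$ and every choice of signs, the lowest-degree homogeneous part of $\Delta_I$ does not vanish at $(\pm q_i)_{i\in I}$. The nongeneric vectors form a proper algebraic set. If $q$ is generic, then $\sigma(\pm q_i)_{i\in I}$ is a regular value of $G^I$ for all small real $\sigma\ne0$.

Fix a generic $q$. A *$q$-path* is a semialgebraic curve $Z(\sigma)\in\mathbb R^{\alpha\cup\beta}$, defined for small $\sigma>0$, such that
$$Z(\sigma)\to0\ \text{ as }\sigma\downarrow0,\qquad Z_K(\sigma)\ge0,\qquad g_i(Z(\sigma))=\pm\sigma q_i\ \text{ whenever }Z_i(\sigma)\ne0.$$
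For small $\sigma$, its support $I$ and these signs are constant. Write
$$Z(t^N)=\xi(t),$$
where $\xi$ is a convergent power series and the positive integer $N$ is minimal. For $i\in I\cap K$, we have
$$\xi_i(t)=a_it^{e_i}+O(t^{e_i+1}),\qquad a_i>0.$$
Call a root of unity $\zeta$ *admissible* if $\operatorname{Re}\zeta^{e_i}>0$ for all $i\in I\cap K$.

**Proposition 3.1** *Every $q$-path has the following properties.*

(i) *If $\zeta$ is admissible and $\zeta^N=\pm1$, then for small $t>0$ the point $\xi(\zeta t)$ is real, and its coordinates in $I\cap K$ are positive.*

(ii) *If $\zeta$ is admissible and $\zeta^N=1$, then $\zeta=1$.*

(iii) *If $L>4^{|K|}$, there is an admissible $L$-th root of unity different from $1$.*

*Consequently, $N\le4^{|K|}$ and $\|Z(\sigma)\|\le C\sigma^{4^{-|K|}}$ for small $\sigma>0$.*

*Proof* If $I=\emptyset$, then $Z=0$ and $N=1$, and all assertions are clear. Assume that $I\ne\emptyset$.

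We have an identity of power series
$$G^I(\xi_I(t))=t^Np,\qquad p=(\pm q_i)_{i\in I}.$$
If $\zeta$ is admissible, the leading terms show that $\operatorname{Re}\xi_I(\zeta t)\in U_I$ for small $t>0$. If also $\zeta^N=\pm1$, then $G^I(\xi_I(\zeta t))=\pm t^Np$ is a real regular value. Lemma 3.1 gives (i).

If $\zeta^N=1$, the uniqueness in Lemma 3.1 gives $\xi(\zeta t)=\xi(t)$. Hence $\xi$ is a power series in $t^d$, where $d$ is the order of $\zeta$. Since $d$ divides $N$, the minimality of $N$ forces $d=1$. This proves (ii).

For (iii), divide the unit circle into four half-open quarter arcs. Assign to each $L$-th root of unity $\zeta$ the list of arcs containing $\zeta^{e_i}$, for $i\in I\cap K$. There are at most $4^{|K|}$ lists, so two distinct roots have the same list. Their quotient is admissible and differs from $1$.

Parts (ii) and (iii) give $N\le4^{|K|}$. The last assertion follows from $\xi(0)=0$. ∎

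**Theorem 3.1** *Let $F$ be $P_0$ on $\mathbb R^n_+$, and let $\bar x$ be an isolated solution with $k$ degenerate indices. For every $q$ outside a proper algebraic subset of $\mathbb R^n$, the QCP with mapping $F+\sigma q$ has a unique solution $x(\sigma)$ for all small $\sigma>0$. This solution is a convergent power series in $\sigma^{1/N}$ with $N\le4^k$, and*
$$\|x(\sigma)-\bar x\|=O\big(\sigma^{4^{-k}}\big).$$

*Proof* Take $K=\beta$, and let $q_{\alpha\cup\beta}$ be generic. For small $\sigma$, Lemma 2.1(i) gives a solution in any prescribed small open ball around $\bar x$.

Every solution in that ball has the form $\bar x+z$ with $z_\gamma=0$. If $z\ne0$ has support $I$, then $G^I(z_I)=-\sigma q_I$. A regular value of $G^I$ has finitely many preimages, so the ball contains finitely many solutions. By Lemma 2.1(ii), applied to $F+\sigma q$, the solution is unique.

The curve $(x(\sigma)-\bar x)_{\alpha\cup\beta}$ is therefore a $q$-path, and Proposition 3.1 applies. ∎

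The constant in Theorem 3.1 depends on $q$, so the theorem is not yet an error bound. In the next section, we compare every approximate solution with finitely many fixed $q$-paths.

## 4 Error Bounds via Comparison

### 4.1 Isolated Solutions for $P_0$-Mappings

**Lemma 4.1** *Assume $A_K$. There is a constant $C$ with the following property. Let $z$ and $\delta>0$ be sufficiently small, and let $T\subseteq M$ be nonempty. If*
$$\|R(z)\|\le\delta\quad\text{and}\quad |z_i|\le\delta\ \text{ for all }i\in M\setminus T,$$
*then*
$$\min_{i\in T}|z_i|\le C\delta^{4^{-|K|}}.$$

*Proof* Fix a generic $q$ with
$$1<q_i<2\quad(i\in M),\qquad 0<q_i<\frac1{2\Lambda}\quad(i\in E).\tag{6}$$

*Step 1: the comparison paths.* Fix $T$ and signs $s\in\{\pm1\}^T$, with $s_i=1$ on $T\cap\beta$. For $\sigma>0$, define
$$
H_i(Z):=\begin{cases}
g_i(Z)-\sigma q_i,& i\in E,\\
g_i(Z)-\sigma s_iq_i,& i\in T\cap\alpha,\\
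\min\{Z_i,\ g_i(Z)-\sigma q_i\},& i\in T\cap\beta,\\
\min\{Z_i,\ g_i(Z)+\sigma q_i\},& i\in\beta\setminus T,\\
\operatorname{median}\{g_i(Z)-\sigma q_i,\ Z_i,\ g_i(Z)+\sigma q_i\},& i\in\alpha\setminus(E\cup T).
\end{cases}
$$
We have $\|H-R\|\le2\sigma$ everywhere. Fix a small closed ball in which $0$ is the only zero of $R$. By Lemma 2.1(i), $H$ has a zero $Z(\sigma)$ in this ball for small $\sigma$, and we choose it semialgebraically. Since $\|R(Z(\sigma))\|\le2\sigma$, we have $Z(\sigma)\to0$.

The equation $H(Z)=0$ gives $Z_\beta\ge0$, and $g_i(Z)=\pm\sigma q_i$ whenever $Z_i\ne0$. Thus $Z(\sigma)$ is a $q$-path, and Proposition 3.1 yields
$$\|Z(\sigma)\|\le C\sigma^{4^{-|K|}}.\tag{7}$$
There are finitely many pairs $(T,s)$, so one constant and one range of $\sigma$ serve for all of them. The equation $H(Z)=0$ also gives
$$
\begin{aligned}
&G_E(Z)=\sigma q_E,\qquad s_ig_i(Z)\ge\sigma q_i\quad(i\in T),\\
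&g_i(Z)=-\sigma q_i\operatorname{sgn}Z_i\quad(i\in M\setminus T,\ Z_i\ne0).
\end{aligned}\tag{8}
$$

*Step 2: preparing the approximate solution.* We may assume that $|z_i|>\delta$ for all $i\in T$. For $i\in T\cap\beta$, the bound $|R_i(z)|\le\delta$ then gives $z_i>\delta$ and $|g_i(z)|\le\delta$. We also have $|g_i(z)|\le\delta$ on $\alpha$, and $g_i(z)\ge-\delta$ on $\beta$.

Put $s_i:=\operatorname{sgn}z_i$ for $i\in T$, and $\sigma:=6\Lambda\delta$. Let $u\in\mathbb R^M$ agree with $z$ on $T$ and vanish elsewhere. Then $u_\beta\ge0$. Put $h:=\varphi(u,\sigma q_E)$. By (4) and (6),
$$\|h-G_M(z)\|\le2\Lambda\delta+\sigma/2\le\sigma-\delta.$$
Therefore
$$|h_i|\le\sigma\quad\big(i\in T\cup(M\cap\alpha)\big),\qquad h_i\ge-\sigma\quad(i\in\beta\setminus T).\tag{9}$$

*Step 3: the comparison.* Let $Z=Z(\sigma)$ be the point constructed for $(T,s)$. We claim that
$$|z_i|\le|Z_i|\quad\text{for some }i\in T.\tag{10}$$
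Suppose not. For $i\in T$, the number $u_i-Z_i$ then has sign $s_i$. By (6), (8) and (9),
$$(u_i-Z_i)(h_i-g_i(Z))<0.$$
Now let $i\in M\setminus T$ and $u_i\ne Z_i$. Then $Z_i\ne0$, and $Z_i>0$ if $i\in\beta$. The same relations give
$$(u_i-Z_i)(h_i-g_i(Z))=-|Z_i|\big(h_i\operatorname{sgn}Z_i+\sigma q_i\big)<0.$$
Since $G_M(Z)=\varphi(Z_M,\sigma q_E)$ and $u\ne Z_M$, these inequalities contradict Lemma 2.2. This proves (10), and (7) completes the proof. ∎

**Theorem 4.1** *Under Assumption $A_K$, the error bound (1) holds with*
$$\theta=4^{-|K|(k+\nu)}.$$
*In particular, if $F$ is $P_0$ on $\mathbb R^n_+$, it holds at an isolated solution with $\theta=4^{-k(k+\nu)}$.*

*Proof* Let $z\ne0$ be small, so that $R(z)\ne0$. List $M$ as $i_1,\dots,i_m$, where $m=k+\nu$ and $|z_{i_1}|\le\dots\le|z_{i_m}|$. Put
$$\delta_0:=\|R(z)\|,\qquad\delta_j:=\max\{\delta_0,|z_{i_j}|\}\quad(1\le j\le m).$$
Apply Lemma 4.1 with $T=\{i_j,\dots,i_m\}$ and $\delta=\delta_{j-1}$. This gives
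$$\delta_j\le C\delta_{j-1}^{4^{-|K|}}.$$
Hence $\|z_M\|\le C\|R(z)\|^\theta$. Since $(z_M,G_E(z))$ are smooth coordinates,
$$\|z\|\le C(\|z_M\|+\|R(z)\|).$$
This proves (3). ∎

When $K=\emptyset$, the exponent is $1$, whatever the values of $k$ and $\nu$. This gives the following answer to the question on Lipschitz bounds.

**Theorem 4.2** *Let $\bar x\in S$. Suppose that $F$ is $P_0$ on $\mathbb R^n_+$ and $\beta=\emptyset$, or that $F$ is $P_0$ on a neighborhood of $\bar x$ in $\mathbb R^n$. Then the following are equivalent.*

(a) *The solution $\bar x$ is isolated.*

(b) *There is a $\kappa>0$ such that $\|x-\bar x\|\le\kappa\,r(x)$ for all $x$ near $\bar x$.*

(c) *The only solution of*
$$v_\gamma=0,\qquad (F'(\bar x)v)_\alpha=0,\qquad\min\{v_\beta,(F'(\bar x)v)_\beta\}=0$$
*is $v=0$.*

*Proof* If (a) holds, then so does $A_\emptyset$, and Theorem 4.1 gives (b). Clearly (b) implies (a).

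Let $D(v)$ be the vector of left-hand sides in (c). The mapping $D$ is continuous and positively homogeneous, and
$$r(\bar x+v)=\|D(v)\|+O(\|v\|^2).$$
Thus (b) and (c) are equivalent. ∎

The equivalence of (b) and (c) is the classical description of semistability [2,21]. The new assertion is that isolatedness alone implies them.

### 4.2 $P$-Mappings

When $\nu=0$ and $T=\beta$, we can also use the branches with $\zeta^N=-1$. This sharpens Lemma 4.1.

**Lemma 4.2** *Assume $A_\beta$, with $\nu=0$ and $k\ge1$. Then, for $z$ near $0$,*
$$\min_{i\in\beta}|z_i|\le C\|R(z)\|^{2^{1-2k}}.$$
*If $J$ has nonpositive off-diagonal entries on $\Omega_\beta$, the exponent can be replaced by $1/2$.*

*Proof* Here $E=\alpha$ and $M=\beta$. Take $q$ as in (6), and let $Z(t^N)=\xi(t)$ be the comparison path for $T=\beta$. Let $I$ be its support.

We may assume that $\delta:=\|R(z)\|>0$, and that $z_i>\delta$ for all $i\in\beta$. Put $\sigma:=6\Lambda\delta$. By (10),
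$$z_i\le Z_i(\sigma)\quad\text{for some }i\in\beta.\tag{11}$$
In particular, $I\cap\beta\ne\emptyset$.

We claim that no admissible $\zeta$ satisfies $\zeta^N=-1$. Otherwise, by Proposition 3.1(i), the point $Y:=\xi(\zeta t)$ is real for small $t>0$, and $Y_\beta$ is nonnegative with support $I\cap\beta$. The power series identities of the path give
$$G_\alpha(Y)=-t^Nq_\alpha,\qquad g_i(Y)=-t^Nq_i\quad(i\in I\cap\beta).$$
By (4) and (6), every $i\in I\cap\beta$ then satisfies
$$\varphi_i(Y_\beta,-t^Nq_\alpha)<-t^N<-t^N/2\le\varphi_i(0,-t^Nq_\alpha).$$
This contradicts Lemma 2.2 for the pair $Y_\beta,0$, and proves the claim.

By the claim and Proposition 3.1(ii), the only admissible $2N$-th root of unity is $1$. Proposition 3.1(iii) gives $2N\le4^k$. Hence $\|Z(\sigma)\|\le C\sigma^{2^{1-2k}}$, and (11) proves the first assertion.

Moreover, the root $\zeta=e^{\mathrm i\pi/N}$ is not admissible. Thus $e_j/N\ge1/2$ for some $j\in I\cap\beta$, and
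$$Z_j(\sigma)\le C\sigma^{1/2}.\tag{12}$$

Now suppose that $J$ has nonpositive off-diagonal entries. Put $d:=z_\beta-Z_\beta(\sigma)$. By (5), (8) and (9), we have $\Sigma d<0$ componentwise. Here $\Sigma$ is the Schur complement at the corresponding midpoint $m$. The matrix $J(m)_{\alpha\alpha}$ is a nonsingular $M$-matrix, so its inverse is nonnegative [22]. Therefore $\Sigma$ also has nonpositive off-diagonal entries.

If the set $V:=\{i:d_i>0\}$ were nonempty, we would have
$$\Sigma_{VV}d_V\le(\Sigma d)_V<0.$$
This is impossible for the $P_0$-matrix $\Sigma_{VV}$. Hence $z_\beta\le Z_\beta(\sigma)$, and (12) proves the second assertion. ∎

**Theorem 4.3** *Let $F$ be a quadratic $P$-mapping on $\mathbb R^n_+$, and let $\bar x$ be a solution with $k$ degenerate indices. Then there is a $\kappa>0$ such that*
$$\|x-\bar x\|\le\kappa\,r(x)^{2^{-k^2}}\quad\text{for all }x\in\mathbb R^n\text{ near }\bar x.$$
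*If, in addition, $\partial_jf_i\le0$ on $\mathbb R^n_+$ for all $j\ne i$, the bound holds with exponent $2^{-k}$.*

*Proof* First, $J(0)_{\alpha\alpha}$ is nonsingular. Indeed, if $v\ne0$ were in its kernel, then (2) would give $G^\alpha(tv)=G^\alpha(-tv)$. For small $t\ne0$, this contradicts the $P$ property.

For $T\subseteq\beta$, consider the local subproblem with mapping $G^{\alpha\cup T}$, and denote its residual mapping by $R^{[T]}$. This subproblem inherits the $P$ property, so $0$ is an isolated solution of it. It has $|T|$ degenerate indices and $\nu=0$. Thus Lemma 4.2 applies to it whenever $T\ne\emptyset$.

We prove by induction on $j=|T|$ that
$$\|z\|\le C\|R^{[T]}(z)\|^{2^{-j^2}}\quad\text{for small }z\in\mathbb R^{\alpha\cup T}.$$
For $j=0$, this is the inverse function theorem.

Let $j\ge1$ and $\delta:=\|R^{[T]}(z)\|$. Lemma 4.2 gives an $i\in T$ with $|z_i|\le C\delta^{2^{1-2j}}$. Delete this coordinate to obtain $z'$. By Lipschitz continuity,
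$$\|R^{[T\setminus\{i\}]}(z')\|\le\delta+C|z_i|\le C\delta^{2^{1-2j}}.$$
Since $(j-1)^2+2j-1=j^2$, the induction hypothesis gives the claim. Taking $T=\beta$ proves (3).

The sign condition on the Jacobian also passes to the subproblems. Under it, each step of the induction has exponent $1/2$, which gives $2^{-k}$. ∎

### 4.3 Global Bounds and Newton's Method

Recall that $\mathcal A$ is an $R_0$ tensor if $v=0$ is the only vector with $v\ge0$, $\mathcal Av^2\ge0$ and $v^{\mathsf T}\mathcal Av^2=0$. This is the hypothesis of [6, Theorem 3.1].

**Corollary 4.1** *Let $F$ be $P_0$ on $\mathbb R^n_+$, and let $\bar x$ be an isolated solution. Let $\theta$ be an exponent given by one of Theorems 4.1–4.3 whose hypotheses hold. Then (1) holds on every compact set, with a suitable $\kappa$. If $\mathcal A$ is an $R_0$ tensor, there is a $\kappa>0$ such that*
$$\|x-\bar x\|\le\kappa\big(r(x)^\theta+r(x)\big)\quad\text{for all }x\in\mathbb R^n.$$

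*Proof* By Lemma 2.1(ii), $r$ vanishes only at $\bar x$. The first assertion follows by compactness.

For the second, it suffices to show that $\|x\|\le Cr(x)$ for large $\|x\|$. Otherwise, there is a sequence with
$$\|x^j\|\to\infty,\qquad r(x^j)=o(\|x^j\|),\qquad x^j/\|x^j\|\to v\ne0.$$
All entries of $x^j$ and $F(x^j)$ are at least $-r(x^j)$. Hence $v\ge0$ and $\mathcal Av^2\ge0$. If $v_i>0$, then $|f_i(x^j)|\le r(x^j)$ for large $j$, so $(\mathcal Av^2)_i=0$. This contradicts the $R_0$ property. ∎

In [6], the question on Lipschitz bounds is motivated by fast local algorithms. Theorem 4.2 and the standard argument of Bonnans [21] provide one.

**Corollary 4.2** *Under the hypotheses of Theorem 4.2, let $\bar x$ be isolated. Given $x^j$, let $x^{j+1}$ be a solution nearest to $x^j$ of the LCP with mapping*
$$y\mapsto F(x^j)+F'(x^j)(y-x^j).$$
*If $x^0$ is sufficiently close to $\bar x$, the iteration is well defined and converges Q-quadratically to $\bar x$.*

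*Proof* Let $d:=\|x^j-\bar x\|>0$ be small. The linearized mapping differs from $F(y)$ by $\mathcal A(y-x^j)^2$, which is $O(d^2)$ when $\|y-\bar x\|\le3d$. By Theorem 4.2, $\|R(z)\|\ge d/\kappa$ when $\|z\|=d$.

Lemma 2.1(i) therefore gives a solution of the LCP within distance $d$ of $\bar x$. Hence $\|x^{j+1}-x^j\|\le2d$, and so $r(x^{j+1})=O(d^2)$. Theorem 4.2 now gives $\|x^{j+1}-\bar x\|=O(d^2)$. ∎

### 4.4 Examples

*Example 4.1* Let $1\le k\le n$, and put
$$f_i=x_i^2-x_{i+1}\quad(i<k),\qquad f_k=x_k^2,\qquad f_i=x_i^2-1\quad(i>k).$$
This is a $P$-mapping on $\mathbb R^n_+$: for $x\ne y$, use the largest index at which they differ. Its Jacobian has nonpositive off-diagonal entries, and its tensor is $R_0$. The solution $\bar x=(0,\dots,0,1,\dots,1)$ has $k$ degenerate indices.

For $0<t<1$, the point
$$x=(t,t^2,\dots,t^{2^{k-1}},1,\dots,1)$$
satisfies $\|x-\bar x\|=t$ and $r(x)=t^{2^k}$. Thus the second exponent in Theorem 4.3 is optimal for every $k$, and the first is optimal for $k\le1$.

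*Example 4.2* Let $n=2k$, and write $x_{2j-1}=u_j$ and $x_{2j}=1+y_j$. With $y_{k+1}:=0$, put
$$f_{2j-1}=u_j-y_j^2,\qquad f_{2j}=2u_jy_j-2y_{j+1}\qquad(1\le j\le k).$$
Each diagonal block is monotone for $u_j\ge0$, and the system is block triangular. Hence $F$ is $P_0$ on $\mathbb R^n_+$. The solution $u=y=0$ is isolated and has $k$ degenerate indices.

For the mapping $F+\sigma q$, the nearby solutions satisfy $u_j=y_j^2+O(\sigma)$. If $q_{2k}\ne0$, then $|y_k|$ has order $\sigma^{1/3}$, and hence $|y_1|$ has order $\sigma^{3^{-k}}$. The base $4$ in Theorem 3.1 therefore cannot be replaced by a number smaller than $3$.

*Example 4.3* Write $y_i=x_i-1$ and $y_{n+1}:=0$, with $n\ge2$. In each case below, $y=0$ is a solution with $k=0$. Let $y_1=t$, and choose the other coordinates so that all components of $F$ except the last vanish, taking $y_n=0$ in case (b). For small $t>0$, the distance to $S$ is then $t$.

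(a) *The $P_0$ property is needed.* For $f_i=y_i^2-y_{i+1}$, the solution is isolated, and the residual is $t^{2^n}$.

(b) *Isolatedness is needed.* Let $f_1=0$, $f_i=y_i-y_{i-1}^2$ for $1<i<n$, and $f_n=y_{n-1}^2$. This triangular mapping is $P_0$ on $\mathbb R^n$. The nearby solutions form a segment of the $y_n$-axis, and the residual is $t^{2^{n-1}}$.

(c) *Degree two is needed.* The cubic mapping $f_i=y_i^3-y_{i+1}$ is $P$ on $\mathbb R^n$, and the residual is $t^{3^n}$.

## 5 Conclusions

For a QCP with a $P$-mapping on the orthant, the exponent of the natural residual error bound is controlled by the number of degenerate indices alone. For a $P_0$-mapping on the orthant, an isolated solution has a Lipschitz error bound if it is strictly complementary, or if the $P_0$ property holds on a full neighborhood of it. Newton's method then converges locally at a quadratic rate. These facts rest on the identities (2), and they separate QCPs from complementarity problems of higher degree.

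Two gaps remain. For general $P$-mappings and $k\ge2$, we only know that the worst exponent lies between $2^{-k^2}$ and $2^{-k}$. For isolated solutions of $P_0$-mappings on the orthant, we do not know whether the dependence on $\nu$ in Theorem 4.1 is necessary. Theorem 3.1 shows that it is absent along almost every line of perturbation.
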